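# Absolute regularity of the exceedances of normal sequences

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines the asymptotic size of the β-mixing coefficients of the exceedances of a high level $u$ by a stationary normal sequence. We assume (i) a spectral density bounded away from zero, (ii) Berman's condition, and (iii) a level-dependent bound on the partial sums of the absolute correlations. Up to a vanishing error, the coefficients then equal those of the uncensored sequence observed in white noise of variance $1/(u^2\bar\Phi(u))$. Under (i), if the correlations are asymptotic to a positive multiple of $k^{-D}$, $0<D<1$, the mixing condition of tail empirical process theory can be met exactly when the expected number of exceedances is $o(n^D/\log n)$. Such sequences are not themselves strongly mixing. We also prove a normal comparison inequality in total variation, and give a normal sequence and levels covered by Rootzén's strong mixing theorem but not by his absolute regularity theorem.

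*MSC:* primary 60G70; secondary 60G15; 62G32

*Keywords:* Extremes; Absolute regularity; Normal comparison; Long memory; Tail empirical process

## 1. Introduction

This paper computes, for normal sequences, the mixing coefficients in Rootzén's limit theorem for the tail empirical process [15]. The same coefficients underlie the theory of cluster functionals in [4]. They involve only the observations which exceed a high level, so they may be much smaller than the ordinary β-mixing coefficients. In applications this gain is usually discarded, and normal sequences are singled out in [15, Remark 2.3(iii)] as a case where strong mixing is easier to handle. We ask how large the gain is.

Let $\{\xi_i\}$ be a stationary standard normal sequence with correlations $\rho_k$. For levels $u_n$, and with $\bar\Phi$ the standard normal tail function, put
$$v_n=\bar\Phi(u_n),\qquad c_n=nv_n,\qquad \varepsilon_n=u_n^2v_n .$$
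We always assume that $v_n\to0$ and that the expected number of exceedances $c_n$ tends to infinity. Write $d(P,Q)=\sup_A|P(A)-Q(A)|$. The coefficient $\beta_n(\ell)$ of [15] is the maximum over $m$ of the distance $d$ between the joint law of
$$(\xi_i\vee u_n)_{1\le i\le m}\quad\text{and}\quad(\xi_i\vee u_n)_{m+\ell<i\le n}$$
and the product of their laws. It is unchanged by strictly increasing transformations of the observations and levels. The mixing condition of [15] is

**C2** $\quad\beta_n(\ell_n)\,n/r_n\to0$, for block lengths with $\ell_n=o(r_n)$ and $r_n=o(n)$.

Our main result, Theorem 2.1, compares $\beta_n(\ell)$ with the coefficient $\beta_n^*(\ell)$ obtained when $\xi_i\vee u_n$ is replaced by
$$\sqrt{\varepsilon_n}\,\xi_i+\zeta_i ,$$
where the $\zeta_i$ are i.i.d. standard normal and independent of $\{\xi_i\}$. Thus $\beta_n^*$ is defined by distances between explicit normal laws. The theorem shows that $\beta_n-\beta_n^*\to0$. It assumes a lower bound on the spectral density, Berman's condition, and boundedness of $\varepsilon_n\sum_{k\le n}|\rho_k|$. Under a further condition of Lindeberg type, the ratio of the coefficients tends to one.

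Absolute regularity of uncensored normal sequences is characterized in [7, Chapter IV]. For spectral densities bounded away from zero and infinity, it is equivalent to $\sum k\rho_k^2<\infty$. For exceedances, the closest earlier results are the normal comparison lemma [1,10], the point process bounds of [14], and the Stein–Chen bound for the number of exceedances [6]. These use absolute sums of first order terms in the correlations. For long memory sequences, such a sum makes $\beta_n$ small only if $c_n=o(n^{D/2})$, which is about the square root of the true range.

Limit theorems for tail statistics under long memory are proved without mixing in [9] for stochastic volatility models and in [16] for linear processes. Those results concern sums over the exceedances, whereas $\beta_n$ controls all events determined by them. Approximation of counts by white noise is familiar for independent data [13]. We know of no earlier asymptotic evaluation of $\beta_n$ for normal sequences.

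Section 2 states the main result, and Section 3 treats long memory. Section 4 contains comments and examples. Two comparison theorems for normal vectors are stated in Section 5, and the proofs are in Section 6. The appendix confirms a guess in [15, Remark 2.3(iii)].

## 2. Asymptotics of the mixing coefficients

We use the following conditions.

**G1** $\quad$ All matrices $(\rho_{i-j})_{i,j\le n}$ have eigenvalues at least $\delta$, for some fixed $\delta>0$.

**G2** $\quad\rho_k\log k\to0$.

**G3** $\quad\varepsilon_n\sum_{k=1}^n|\rho_k|=O(1)$.

Condition G1 holds if there is a spectral density which is bounded away from zero. For $0\le\ell\le n-2$ define
$$S_n(\ell)=\varepsilon_n\Big(\sum_{\ell<k<n}\min(k-\ell,\,n-k)\,\rho_k^2\Big)^{1/2},$$
$$\lambda_n(\ell)=u_n^2\max_{\ell<k<n}|\rho_k|+u_n^2\Big(v_n\sum_{\ell<k<n}\rho_k^2\Big)^{1/2}.$$
We write $x\asymp y$ if $x/y$ is bounded away from zero and infinity. All asymptotic results also hold along subsequences, with the same proofs.

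**Theorem 2.1.** *Suppose G1–G3 hold, and let $\ell_n$ be any sequence of gaps.*

(i) $\max_\ell|\beta_n(\ell)-\beta_n^*(\ell)|\to0$.

(ii) *$\beta_n(\ell_n)\to0$ if and only if $S_n(\ell_n)\to0$, and $\beta_n(\ell_n)\to1$ if and only if $S_n(\ell_n)\to\infty$.*

(iii) *If $S_n(\ell_n)>0$ and $\lambda_n(\ell_n)=o(S_n(\ell_n))$, then*
$$\beta_n(\ell_n)\sim\beta_n^*(\ell_n)\asymp\min\{1,S_n(\ell_n)\}.$$

**Corollary 2.2.** *Under G1–G3, block lengths satisfying C2 exist if and only if $S_n([\theta n])\to0$ for every $\theta\in(0,1)$.*

## 3. Long memory

In this section
$$\rho_k\sim c_0k^{-D},\qquad c_0>0,\quad 0<D<1. \tag{3.1}$$
Fractional Gaussian noise with Hurst index $H=1-D/2$ satisfies both G1 and (3.1). No sequence satisfying (3.1) is strongly mixing. The behaviour of the exceedances is governed by
$$a_n=c_nu_n^2\rho_n .$$

Let $B$ be a Brownian motion and $B_H$ an independent standard fractional Brownian motion. For $0\le a<\infty$ consider the mixed fractional Brownian motion [2]
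$$B+\Big(\frac{a}{H(2H-1)}\Big)^{1/2}B_H . \tag{3.2}$$
Let $\beta_\infty(a)$ be the supremum over $s$ of the distance between the joint law of its increments on $[0,s]$ and on $[s,1]$ and the product of their laws. Then $\beta_\infty(0)=0$, and we set $\beta_\infty(\infty)=1$.

**Theorem 3.1.** *Suppose G1 and (3.1) hold.*

(i) *If $\ell_n=o(n)$ and $a_n\to a\in[0,\infty]$, then $\beta_n(\ell_n)\to\beta_\infty(a)$. For $0<a<\infty$ the limit lies strictly between 0 and 1.*

(ii) *If $a_n\to0$ and $u_n^{2/D}\le\ell_n\le n/2$, then $\beta_n(\ell_n)\asymp a_n$.*

(iii) *Block lengths satisfying C2 exist if and only if $c_n=o(n^D/\log n)$. They can be chosen with $r_nv_n$ bounded if and only if $c_n=o(n^{D/2}/\sqrt{\log n})$.*

The last statement is relevant because the cluster condition C1 of [15] forces $r_nv_n$ to be bounded; see [15, Section 4(i)].

## 4. Comments and examples

(i) *Condition G3.* By Lemma 6.3(iii) below, under G1–G3 the tail empirical process at zero has variance
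$$c_n^{-1}\operatorname{Var}\sum_{i=1}^n1_{\{\xi_i>u_n\}}=1+\varepsilon_n\sum_{|k|<n}(1-|k|/n)\rho_k+o(1). \tag{4.1}$$
So G3 keeps the variance bounded under the norming of [15]. If (3.1) holds and $a_n\to a<\infty$, the limit is $1+2a/((1-D)(2-D))$. In that case C2 is lost exactly when the variance leaves its i.i.d. value.

(ii) *Square summable correlations.* Suppose G1 and G2 hold, $\sum\rho_k^2<\infty$, and $c_n=O(\sqrt n/\log n)$. Then $\varepsilon_n\sqrt n$ is bounded. Hence G3 holds, and Corollary 2.2 shows that C2 can be met.

(iii) *Strong mixing does not suffice.* For normal sequences the strong mixing coefficient is at most the largest correlation between linear statistics of the past and the future [8]. Under G1 this gives
$$\alpha(\ell)\le\delta^{-1}\sum_{k>\ell}|\rho_k|. \tag{4.2}$$
Let $\rho_{2^j}=1/(4j^2)$ for $j\ge1$, with zero correlation at all other positive lags. This sequence is strongly mixing, G1–G3 hold for all levels, and (4.1) tends to one. However, $S_n(\ell_n)\asymp\varepsilon_n\sqrt n/\log^2n$ for $\ell_n=o(n)$. Thus $\beta_n(\ell_n)$ tends to 0 or to 1 according as $c_n/(\sqrt n\log n)$ tends to 0 or to $\infty$.

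(iv) *The condition on $\lambda_n$* cannot be omitted from Theorem 2.1(iii). If $\rho_k=2^{-k}$ and $\ell_n=[u_n]$, then (6.7) below, with all pairs placed in the first sum, gives $\beta_n(\ell_n)=O(v_nS_n(\ell_n))$.

## 5. Comparison of two normal vectors

Let $\Sigma^0,\Sigma^1$ be correlation matrices with eigenvalues at least $\delta$, and put $\Sigma^t=(1-t)\Sigma^0+t\Sigma^1$. Let $P^t$ be the law of $(X_i\vee u)_i$ for $X\sim N(0,\Sigma^t)$. Write $\psi(r)$ for the probability that two standard normal variables with correlation $r$ both exceed $u$.

**Theorem 5.1.** *There is a constant $K$, depending only on $\delta$, such that in every dimension and for every $u\ge1$,*
$$d(P^0,P^1)^2\le K\sum_{i<j}\Big(\sqrt{\psi(\Sigma^1_{ij})}-\sqrt{\psi(\Sigma^0_{ij})}\Big)^2. \tag{5.1}$$

The classical comparison lemma bounds the difference for the single event $\{\max X_i\le u\}$ by $\sum_{i<j}|\psi(\Sigma^1_{ij})-\psi(\Sigma^0_{ij})|$. Inequality (5.1) covers all events, and small differences enter through their squares. In the setting of Theorem 3.1(ii), with the gap placed centrally, the classical sum is of order $c_na_n$, whereas (5.1) gives the correct order $a_n$.

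For the second result assume G1–G3, and drop the index $n$. By G2 we can fix integers $L\to\infty$ with
$$\log L=o(u^2),\qquad\omega:=u^2\sup_{k>L}|\rho_k|\to0 .$$
Indeed, take $L=[e^{\theta u^2}]$ and let $\theta$ decrease to zero slowly enough. Put $M=L^2$. Then $L$, $M$ and $u$ are all $v^{-o(1)}$.

Let $\|\cdot\|$ and $\|\cdot\|_2$ be the operator and Hilbert–Schmidt norms, and let $e_j$ be the unit vectors. Given $\tau=\tau_n>0$, call a sequence of symmetric matrices $b$ *$\tau$-diffuse* if
$$\|b\|_2=O(\tau),\qquad\max_j|be_j|^2=o(v\tau^2),$$
$$\max_{|i-j|>M}|b_{ij}|=o(v\tau),\qquad\max_{|k|\le M}\sum_ib_{i,i+k}^2=o(v\tau^2).$$

**Theorem 5.2.** *Suppose G1–G3 hold. Let $J\subset\{1,\dots,n\}$ and $m$ depend on $n$. Let $\Sigma^1=(\rho_{i-j})_{i,j\in J}$, and obtain $\Sigma^0$ by setting the correlations between $\{i\le m\}$ and $\{i>m\}$ to zero. Put $A^t=I+\varepsilon\Sigma^t$ and $\Delta=A^1-A^0$. If $\Delta$ is $\tau$-diffuse for a bounded sequence $\tau$, then*
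$$d(P^0,P^1)=d\big(N(0,A^0),N(0,A^1)\big)+o(\tau).$$

## 6. Proofs

Throughout, $K$ and $c$ are positive constants which may change from line to line. We begin with Theorem 5.1. Its proof combines the interpolation behind the comparison lemma with the removal of an independent white noise component, a smoothing device used for instance in [3].

Put $h=\delta/2$. Let $\phi_r$ be the standard bivariate normal density with correlation $r$, and recall that $\psi'(r)=\phi_r(u,u)$. For $|r|\le1-h$,
$$\phi_r(u+x,u+y)=\phi_r(u,u)\exp\{-u(x+y)/(1+r)-q_r(x,y)\},$$
where $0\le q_r\le K(x^2+y^2)$. Integration over $x,y>0$ gives, uniformly in $u\ge1$,
$$\psi'(r)\asymp u^2\psi(r),\qquad\int_u^\infty\!\!\int_u^\infty(x+y)^k\phi_r(x,y)\,dx\,dy\le Ku^k\psi(r),\quad k\le4. \tag{6.1}$$
Also, as $u\to\infty$,
$$\psi(r)\le\bar\Phi\big(u\sqrt{2/(1+r)}\big)\le v^{1+h/2},\qquad\text{and}\quad\psi'(r)\sim\varepsilon v\ \text{ if }u^2r\to0. \tag{6.2}$$

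For $\Sigma=\Sigma^t$ write $X=Z+\sqrt h\,W$, where $Z\sim N(0,\Xi)$, $\Xi=\Sigma-hI$, and $W\sim N(0,I)$ is independent of $Z$. Put $Y_i=X_i\vee u$, $\chi_i=1_{\{X_i>u\}}$, and
$$s_i=h^{-1/2}E(W_i\mid Z_i,Y_i),\qquad\tilde s_i=h^{-1}E(W_i^2-1\mid Z_i,Y_i).$$
Given $Z$, the pairs $(s_i,\tilde s_i)$ are independent and centered.

For a bounded measurable $F=F(Y)$, the function $\bar F(z)=E(F\mid Z=z)$ is smooth with bounded derivatives. Differentiation of the normal density gives
$$\partial_i\bar F=E(Fs_i\mid Z),\quad\partial_i\partial_j\bar F=E(Fs_is_j\mid Z)\ \ (i\ne j),\quad\partial_i^2\bar F=E(F\tilde s_i\mid Z). \tag{6.3}$$
With $G=E_t\nabla^2\bar F(Z)$, normal interpolation therefore yields
$$\frac{d}{dt}E_tF=\tfrac12\operatorname{tr}\{(\Sigma^1-\Sigma^0)G\}=E_t\Big(F\sum_{i<j}(\Sigma^1_{ij}-\Sigma^0_{ij})s_is_j\Big). \tag{6.4}$$

**Lemma 6.1.** *For $u\ge1$, $i\ne j$ and $k=1,2$,*
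$$E|s_is_j|^k\le Ku^{2k}\psi(\Sigma_{ij}),\qquad E\tilde s_i^2+Es_i^2Z_i^2\le Ku^4v. \tag{6.5}$$
*Further, $Es_i^2\le(1+o(1))\varepsilon$ as $u\to\infty$.*

**Proof.** Let $\pi_i=E(\chi_i\mid Z)$, and let $V$ be $W_i$ or $W_i^2-1$. We claim that
$$E\{E(V\mid Z_i,Y_i)^2\mid Z\}\le(1+2\pi_i)E(V^2\chi_i\mid Z). \tag{6.6}$$
The left side equals $E(V^2\chi_i\mid Z)+E(V\chi_i\mid Z)^2/(1-\pi_i)$. For $\pi_i\le1/2$ the claim follows from the Cauchy–Schwarz inequality. For $\pi_i>1/2$ the left side is at most $EV^2\le2E(V^2\chi_i\mid Z)$, by symmetry.

Since $s_i$ is conditionally centered, also $E(|s_i|\mid Z)\le2h^{-1/2}E(|W_i|\chi_i\mid Z)$. Hence $E|s_is_j|^k\le KE(|W_iW_j|^k\chi_i\chi_j)$. Given one or two coordinates of $X$, the variables $W_i$ and $Z_i$ are normal, with bounded variances and with means bounded by $K$ times the norm of those coordinates. So (6.5) follows from (6.1) and (6.6).

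Finally, $h^{-1}E(W_i^2\chi_i)\sim u^2v$. Since $E\pi_i\chi_i=\psi(1-h)$, we also have $E(\pi_iW_i^2\chi_i)\le\{\psi(1-h)E(W_i^4\chi_i)\}^{1/2}=o(\varepsilon)$. Now use (6.6). □

**Proof of Theorem 5.1.** Put $x_{ij}=u^2|\Sigma^1_{ij}-\Sigma^0_{ij}|$. The products $s_is_j$, $i<j$, are orthogonal. For any set $\mathcal N$ of such pairs, (6.4) and (6.5) thus give
$$d(P^0,P^1)\le K\int_0^1\Big\{\sum_{\mathcal N}x_{ij}\psi(\Sigma^t_{ij})+\Big(\sum_{\mathcal N^c}x_{ij}^2\psi(\Sigma^t_{ij})\Big)^{1/2}\Big\}dt. \tag{6.7}$$
Take $\mathcal N=\{x_{ij}>1\}$, and denote the terms of the sum in (5.1) by $T_{ij}$. We use that $(\log\psi)'\asymp u^2$.

For a pair in $\mathcal N$, the integral of its term is at most $K|\psi(\Sigma^1_{ij})-\psi(\Sigma^0_{ij})|$. This is at most $KT_{ij}$, because the larger of the two probabilities is at least $e^c$ times the smaller. For any other pair, $\psi(\Sigma^t_{ij})$ varies by a bounded factor, so that $x_{ij}^2\psi(\Sigma^t_{ij})\le KT_{ij}$. With $T=\sum T_{ij}$ we obtain $d\le K(T+\sqrt T)$. As $d\le1$, this proves (5.1). □

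**Lemma 6.2.** *Let $I\le A^0,A^1\le K_0I$ and $\sigma=\|A^1-A^0\|_2$. With constants depending only on $K_0$, the distance $d^*=d(N(0,A^0),N(0,A^1))$ satisfies*
$$d^*\asymp\min(1,\sigma),\qquad1-e^{-c\sigma^2}\le d^*\le(1-e^{-K\sigma^2})^{1/2}.$$

**Proof.** This is classical. The eigenvalues $\mu_i$ of $(A^0)^{-1}A^1$ satisfy $\sum(\mu_i-1)^2\asymp\sigma^2$, and the Hellinger affinity is $\prod(2\sqrt{\mu_i}/(1+\mu_i))^{1/2}$. This gives the second assertion. For small $\sigma$, the log likelihood ratio $\Lambda^*$ has mean $O(\sigma^2)$, variance $\asymp\sigma^2$ and fourth moment $O(\sigma^4)$. Hence $d^*=E(1-e^{\Lambda^*})_+=\frac12E|\Lambda^*|+O(\sigma^2)\asymp\sigma$. □

Until the end of the proof of Theorem 5.2 we work in its setting, with $\Sigma=\Sigma^t$ and $A=A^t$. Estimates are uniform in $t$, $J$ and $m$. We have $|\Sigma_{ij}|\le|\rho_{i-j}|$ and $I\le A\le KI$. Put $w_{ij}=u^2|\rho_{i-j}|1_{\{|i-j|>L\}}$. Then G3 gives
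$$w_{ij}\le\omega,\qquad\sum_jw_{ij}\le K/v,\qquad g^2:=\varepsilon^2\sum_{|k|<n}\rho_k^2\le3L\varepsilon^2+K\omega v=o(v). \tag{6.8}$$

We will use three elementary facts about centered normal densities in bounded dimension, with covariance eigenvalues in $[h,K]$.

* On a ball $|x|\le K_1u$, a change of order $o(u^{-2})$ in the covariances changes the density by a factor $1+o(1)$.
* On that ball, a derivative of fixed order $k$ with respect to the covariances is at most $Ku^{2k}$ times the density in absolute value.
* For any fixed $q$, the density and these derivatives have absolute integrals $O(v^q)$ outside the ball, if $K_1$ is large.

Let $\kappa(i_1,\dots,i_p)$ be the joint cumulant of $\chi_{i_1},\dots,\chi_{i_p}$. Put $\eta_i=(\chi_i-v)/\sqrt v$, and let $\Gamma$ be the covariance matrix of $\eta$. The next proof uses a tree bound, as in cluster expansions [12].

**Lemma 6.3.** *For fixed $p\ge2$, uniformly in the indices not summed over,*

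(i) $\sum_{i_2,\dots,i_p}|\kappa(i_1,\dots,i_p)|\le Kv$;

(ii) $\sum_{i_3,\dots,i_p}|\kappa(i_1,\dots,i_p)|=o(v^2)$ *if* $|i_1-i_2|>M$;

(iii) $\|\Gamma-A\|\to0$.

**Proof.** Join positions $a,b\le p$ if $|i_a-i_b|\le L$, and call the connected components *groups*. Give a group $C$ weight $\nu_C=v$ if all its indices coincide, and $\nu_C=v^{1+h/2}$ otherwise. We first show that
$$|\kappa(i_1,\dots,i_p)|\le K\prod_C\nu_C\sum_{\mathcal T}\prod_{\{a,b\}\in\mathcal T}w_{i_ai_b}, \tag{6.9}$$
where $\mathcal T$ runs over the sets of pairs of positions which form a spanning tree on the groups.

Regard the cumulant as a function of the correlations between different groups, each varying between zero and its actual value. These values are $o(u^{-2})$, so the covariance matrix of the distinct variables keeps eigenvalues at least $h$.

The cumulant is a signed sum of products of joint exceedance probabilities. When the groups are independent, each product is at most $\prod\nu_C$. Indeed, a group divided between several factors contributes at most $v^2$, and an undivided one at most $\nu_C$, by (6.2). The three facts above, with $q=2p$, now bound each mixed derivative of order $k$ by $Ku^{2k}\prod\nu_C$.

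By inclusion–exclusion, the function is the sum of its mixed differences at zero, one for each set of its arguments. A difference vanishes unless the set connects all groups, since a joint cumulant of two independent families is zero. Each remaining difference is at most $K\prod\nu_C$ times the product of the corresponding $w$'s. Discarding the factors outside a spanning tree gives (6.9).

Now fix the groups and the tree. Given one index in a group, the sum of $\nu_C$ over its other indices is at most $v+(2pL+1)^pv^{1+h/2}\le2v$. By (6.8), summing out a leaf of the tree together with its edge therefore costs a factor at most $K$. Rooting the tree at the group of $i_1$ proves (i).

In (ii), $i_1$ and $i_2$ lie in different groups for large $n$. Bound one edge on the path between these groups by $\omega$, and sum over the two remaining rooted trees. The result is at most $K\omega v^2$.

For (iii), (6.2) gives $\Gamma_{ij}=\varepsilon\Sigma_{ij}(1+o(1))$ if $|i-j|>L$, and $\Gamma_{ij}-A_{ij}=O(v^{h/2})$ otherwise. So the absolute row sums of $\Gamma-A$ tend to zero uniformly. □

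**Lemma 6.4.** *Let $b$ be 1-diffuse, with $b_{ij}=0$ for $|i-j|\le M$. For each $k\ge2$, the $k$-th cumulant of $\frac12\eta^Tb\eta$ is*
$$\tfrac12(k-1)!\operatorname{tr}\{(bA)^k\}+o(1).$$

**Proof.** By the Leonov–Shiryaev formula [11], the cumulant is a sum over those partitions of the $2k$ index positions which connect the $k$ factors $b_{ij}$. Partitions with a singleton contribute zero. Pair partitions contribute $\frac12(k-1)!\operatorname{tr}\{(b\Gamma)^k\}$, as for normal variables, and $\Gamma$ may be replaced by $A$ by Lemma 6.3(iii).

It remains to bound a partition which has a block of size at least three. Put $f_{ij}=|b_{ij}|/v$ and $z_j=v\sum_if_{ij}^2$. By assumption,
$$\max f_{ij}\to0,\qquad\max z_j\to0,\qquad v\sum_jz_j=O(1). \tag{6.10}$$
For each block $B$, let $\mu_B$ be the measure on $J^B$ with masses $|\kappa|$. The contribution of the partition is at most the integral of a product of $k$ factors $f$ with respect to $\prod_B\mu_B$. Let $q_B$ be the number of factors which involve $B$. Since the partition is connected and has no singletons, $q_B\ge2$.

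Integrate out the blocks in order of increasing $q_B$. At $B$, apply Hölder's inequality with all exponents equal to $q_B$; compare [5]. By Lemma 6.3(i), a factor joining two blocks with exponents $q\le q'$ leaves at most
$$K\Big\{v\sum_j\Big(v\sum_if_{ij}^q\Big)^{q'/q}\Big\}^{1/q'}\le K(\max f)^{1-2/q}\Big\{v\sum_jz_j^{q'/q}\Big\}^{1/q'}.$$
By (6.10) this is bounded, and it tends to zero unless $q=q'=2$. By Lemma 6.3(ii), a factor with both positions in $B$ leaves $\{o(v^2)\sum f_{ij}^{q_B}\}^{1/q_B}=o(1)$. A block of size at least three either contains both positions of some factor or has $q_B\ge3$. In both cases the product tends to zero. □

**Proof of Theorem 5.2.** We approximate the score of the path $P^t$ by a quadratic form in $\eta$, and then integrate along the path.

*Step 1: the matrix of the form.* Let $b=b^t=A^{-1}\Delta A^{-1}$. Then $\|b\|_2\le\|\Delta\|_2$. Since $A^{-1}=I-\varepsilon A^{-1}\Sigma$,
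$$b=\Delta-\varepsilon\Delta A^{-1}\Sigma-\varepsilon\Sigma b .$$
The columns of $\varepsilon\Sigma$ have norm at most $g$. Therefore
$$|be_j|\le|\Delta A^{-1}e_j|\le|\Delta e_j|+g\|\Delta\|,\qquad|b_{ij}-\Delta_{ij}|\le g(|\Delta e_i|+|be_j|).$$
With $g^2=o(v)$, these inequalities show that $b$ is $\tau$-diffuse. Let $\hat b$ be $b$ with the entries $|i-j|\le M$ set to zero, so that $\|b-\hat b\|_2^2=o(Mv\tau^2)=o(\tau^2)$. Define
$$Q_t=\tfrac12\eta^T\hat b^t\eta,\qquad\bar Q_t=Q_t-E_tQ_t,\qquad V_t=\tfrac12\operatorname{tr}(b\Delta)=\tfrac12\operatorname{tr}\{(bA)^2\}.$$
Lemma 6.4, applied to $\hat b/\tau$, gives
$$E_t\bar Q_t^2=V_t+o(\tau^2),\qquad\operatorname{Var}_0Q_t=O(\tau^2). \tag{6.11}$$
By (6.2), uniformly in $t$ and $t'$,
$$\frac{\partial}{\partial t'}E_{t'}Q_t=\frac1{2\varepsilon v}\sum_{i\ne j}\hat b^t_{ij}\Delta_{ij}\psi'(\Sigma^{t'}_{ij})=V_t+o(\tau^2). \tag{6.12}$$

*Step 2: the score.* Put $\gamma=1+\varepsilon h$, so that $A=\gamma I+\varepsilon\Xi$, and let
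$$R_t=\frac{\gamma^2}{\varepsilon}\sum_{i<j}b_{ij}s_is_j+\gamma s^TbZ+\frac\varepsilon2\{Z^TbZ-\operatorname{tr}(b\Xi)\}+\frac{\gamma^2}{2\varepsilon}\sum_ib_{ii}\tilde s_i .$$
By (6.3) and normal integration by parts, $E(FsZ^T)=G\Xi$ and $E\{F(ZZ^T-\Xi)\}=\Xi G\Xi$. Hence, by (6.4),
$$E_t(FR_t)=\frac1{2\varepsilon}\operatorname{tr}(bAGA)=\frac1{2\varepsilon}\operatorname{tr}(\Delta G)=\frac d{dt}E_tF. \tag{6.13}$$

We next bound $E_tR_t^2$. By (6.5), the last term of $R_t$ has second moment at most $Kv^{-1}\sum b_{ii}^2=o(\tau^2)$. The other three terms are orthogonal, as is seen by conditioning on $Z$.

Consider the first term. The variable $E(s_i^2\mid Z)$ is a function of $Z_i$ bounded by $1/h$. For $|i-j|>M$, comparison of the density of $(Z_i,Z_j)$ with the product density thus gives $Es_i^2s_j^2\le(1+o(1))\varepsilon^2$. By (6.2) and (6.5), the pairs with $|i-j|\le M$ contribute at most $KMv^{h/2}\tau^2$ to the second moment. So this moment is at most $\frac12\|b\|_2^2+o(\tau^2)$.

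The second term has second moment $\gamma^2\sum_iE\{s_i^2(bZ)_i^2\}$. Regressing $(bZ)_i$ on $Z_i$ and using Lemma 6.1, we bound this by
$$(1+o(1))\varepsilon\operatorname{tr}(b\Xi b)+Ku^4v\sum_i(b\Xi)_{ii}^2 .$$
The last expression is at most $Kg^2v^{-1}\|b\|_2^2=o(\tau^2)$. The third term has second moment $\frac12\varepsilon^2\operatorname{tr}\{(b\Xi)^2\}$.

Adding the three bounds gives $E_tR_t^2\le V_t+o(\tau^2)$. By (6.12) and (6.13), $E_t(\bar Q_tR_t)=V_t+o(\tau^2)$. Together with (6.11) this proves
$$E_t(R_t-\bar Q_t)^2=o(\tau^2). \tag{6.14}$$

*Step 3: integration.* Let $p_t$ be the density of $P^t$, where the dominating measure in each coordinate is Lebesgue measure plus a unit mass at $u$. It is continuously differentiable in $t$, and (6.13) says that $\dot p_t=p_tE_t(R_t\mid Y)$. By (6.14), $\int|\dot p_t-\bar Q_tp_t|=o(\tau)$.

Put $\Lambda_t=\int_0^t\bar Q_{t'}\,dt'$ and $U=\int_0^1|\bar Q_t|\,dt$. Then $E_0U^2=O(\tau^2)$ by (6.11) and (6.12), and
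$$p_1-p_0e^{\Lambda_1}=\int_0^1e^{\Lambda_1-\Lambda_t}(\dot p_t-\bar Q_tp_t)\,dt .$$
Use this identity on $\{U\le N\}$. On the complement, use that $(p_0-p_1)_+$ and $p_0(1-e^{\Lambda_1})_+$ both lie in $[0,p_0]$. As $d(P^0,P^1)=\int(p_0-p_1)_+$, we get
$$|d(P^0,P^1)-E_0(1-e^{\Lambda_1})_+|\le e^No(\tau)+K\tau^2/N^2 .$$
Since $N$ is arbitrary and $\tau$ is bounded, the left side is $o(\tau)$.

*Step 4: the normal model.* By (6.12),
$$\Lambda_1=\int_0^1(Q_t-E_0Q_t)\,dt-\int_0^1tV_t\,dt+o(\tau^2),$$
with a nonrandom remainder. The log likelihood ratio of $N(0,A^1)$ to $N(0,A^0)$, evaluated at $y\sim N(0,A^0)$, is
$$\Lambda^*=\int_0^1\tfrac12\{y^Tb^ty-\operatorname{tr}(b^tA^0)\}\,dt-\int_0^1tV_t\,dt .$$
Apply Lemma 6.4 under $P^0$ to $\tau^{-1}\int_0^1\hat b^t\,dt$. It shows that corresponding cumulants of $\Lambda_1/\tau$ and $\Lambda^*/\tau$ differ by $o(1)$.

The $k$-th cumulant of $\Lambda^*/\tau$ is bounded by $K^kk!$. By the method of moments, every subsequence thus has a further subsequence along which the two variables have a common limit law. Their second moments are bounded, so their $L^1$-Wasserstein distance tends to zero. The function $x\mapsto(1-e^{\tau x})_+/\tau$ has Lipschitz constant at most one. Hence
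$$E_0(1-e^{\Lambda_1})_+=E(1-e^{\Lambda^*})_++o(\tau)=d\big(N(0,A^0),N(0,A^1)\big)+o(\tau).\qquad\square$$

**Proof of Theorem 2.1.** Take $J=\{1,\dots,m\}\cup\{m+\ell+1,\dots,n\}$. For $\ell<k<n$, the number of pairs at lag $k$ across the gap is $\min(m,\,n-m-\ell,\,k-\ell,\,n-k)$. All these numbers are maximized by $m=[(n-\ell)/2]$, and so
$$\max_m\|\Delta\|_2=\sqrt2\,S_n(\ell). \tag{6.15}$$
Also, each diagonal $j-i=k$ of $\Delta$ with $|k|\le M$ has at most $M$ nonzero entries.

(i) Let $\ell$ and $m$ depend on $n$ in any way. It suffices to show that the two distances in Theorem 5.2 differ by $o(1)$. Passing to a subsequence, we may assume that $\|\Delta\|_2$ is bounded or tends to infinity. In the first case $\Delta$ is 1-diffuse, by (6.8) and since $M\varepsilon^2=o(v)$, and Theorem 5.2 applies.

In the second case the normal distance tends to one, by Lemma 6.2. Fix $N$, and delete indices from $J$ one at a time until $\|\Delta\|_2\le N$. A deletion cannot increase $d(P^0,P^1)$, and it decreases $\|\Delta\|_2^2$ by at most $2g^2\to0$. The first case and Lemma 6.2 then show that the original distance has lower limit at least $1-e^{-cN^2}$. Let $N\to\infty$.

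(ii) This follows from (i), (6.15) and Lemma 6.2.

(iii) The order of $\beta_n^*$ follows from (6.15) and Lemma 6.2. Along subsequences where $S_n(\ell_n)$ is bounded away from zero, (i) gives the equivalence. So suppose that $\tau=S_n(\ell_n)\to0$. For every $m$ we have $|\Delta_{ij}|\le v\lambda_n$ and $|\Delta e_j|^2\le v\lambda_n^2$. Each diagonal with $|k|\le M$ has sum of squares at most $Mv^2\lambda_n^2$. Thus $\Delta$ is $\tau$-diffuse uniformly in $m$, and Theorem 5.2 gives $\beta_n-\beta_n^*=o(\tau)$. □

**Proof of Corollary 2.2.** The coefficients decrease in $\ell$. So C2 implies $\beta_n([\theta n])\to0$, and Theorem 2.1(ii) applies. Conversely, if $\beta_n([\theta n])\to0$ for every $\theta$, choose $j_n\to\infty$ so slowly that $j_n^2=o(n)$ and $j_n\beta_n([n/j_n^2])\to0$. Take $\ell_n=[n/j_n^2]$ and $r_n=[n/j_n]$. □

**Proof of Theorem 3.1.** Condition G2 holds, and G3 holds whenever $a_n$ is bounded.

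(i) First let $a<\infty$. By Theorem 2.1 we may consider $\beta_n^*$. The increments of (3.2) have covariance operator $I+a\mathcal K$ on $L^2[0,1]$, where $\mathcal K$ has kernel $|x-y|^{-D}$. Let $\mathcal K_s$ be the part with $x$ and $y$ on opposite sides of $s$. Its Hilbert–Schmidt norm is bounded in $s$, and is positive for $0<s<1$. Lemma 6.2 extends to such operators by martingale convergence. Thus $0<\beta_\infty(a)<1$ for $a>0$.

Let $m/n\to s$, and identify vectors with step functions. Then $\varepsilon\Sigma^1$, extended by zero outside $J$, becomes an operator with kernel $n\varepsilon\Sigma^1_{\lceil nx\rceil,\lceil ny\rceil}$. This kernel is bounded by $K|x-y|^{-D}$ and tends to $a|x-y|^{-D}$ almost everywhere. On $|x-y|>\theta$ it converges in $L^2$. The part with $|x-y|\le\theta$ has operator norm $O(\theta^{1-D})$, and the portion of that part across the gap has Hilbert–Schmidt norm $O(\theta^{1-D})$. Hence
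$$\|A^0-I-a(\mathcal K-\mathcal K_s)\|\to0,\qquad\|\Delta-a\mathcal K_s\|_2\to0 .$$
The normal distance equals $d(N(0,I),N(0,I+\mathcal E))$, where $\mathcal E=(A^0)^{-1/2}\Delta(A^0)^{-1/2}$. By Lemma 6.2 and the triangle inequality, it is continuous in $\mathcal E$ for the Hilbert–Schmidt norm. So it converges to the corresponding distance for (3.2) at $s$. Compactness of $[0,1]$ gives $\beta_n^*(\ell_n)\to\beta_\infty(a)$.

Now let $a_n\to\infty$. Raising the level cannot increase $\beta_n$. We may raise it until $a_n$ equals any given $a\in(0,\infty)$, so $\liminf\beta_n(\ell_n)\ge\beta_\infty(a)$. It remains to show that $\beta_\infty(a)\to1$ as $a\to\infty$.

For $j\ge1$, let $U_j$ and $U_j'$ be $2^{jH}$ times the increments of $B_H$ over $[\frac12-2^{-j},\frac12]$ and $[\frac12,\frac12+2^{-j}]$. The pairs form a stationary normal sequence with correlations tending to zero. Hence $N^{-1}\sum_{j\le N}U_jU_j'$ tends in probability to $2^{2H-1}-1>0$ under the joint law, and to zero under the product law. So finitely many increments separate the two laws as well as desired. After rescaling, these increments of (3.2) converge in law to those of $B_H$ as $a\to\infty$, which proves the claim.

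(ii) For $k>\ell_n$, $u^2|\rho_k|$ is bounded, and (6.1) gives $(\sqrt{\psi(\rho_k)}-v)^2\le K\varepsilon^2\rho_k^2$. By Theorem 5.1, $\beta_n(\ell_n)\le KS_n(\ell_n)\le Ka_n$. On the other hand, $S_n([n/2])\asymp a_n$ and $\lambda_n([n/2])\asymp a_n/\sqrt{c_n}$. Theorem 2.1(iii) therefore gives
$$\beta_n(\ell)\ge\beta_n([n/2])\ge ca_n\quad\text{for all }\ell\le n/2. \tag{6.16}$$

(iii) By (i), applied along subsequences, C2 implies $a_n\to0$. Conversely, if $a_n\to0$, Corollary 2.2 provides block lengths satisfying C2.

If C2 holds with $r_nv_n$ bounded, then (6.16) gives $c_na_n\to0$. Conversely, if $c_na_n\to0$, use (ii) with $r_n=[1/v_n]$ and $\ell_n=[v_n^{-1/2}]$. Since $u_n^2\sim2\log(n/c_n)$, the conditions $a_n\to0$ and $c_na_n\to0$ are the two stated in the theorem. □

## 7. Epilogue: Open cases

The proofs use G1 to extract a white noise component, so they do not cover spectral densities with zeros. We also do not know whether Theorem 2.1(i) holds in general without G3. The upper bound of Theorem 5.1 remains available in that case, and under (3.1) Theorem 3.1(i) needs no such condition.

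## Appendix. A normal sequence covered by only one of the two theorems in [15]

Use the norming $\sigma_n=1/u_n$, for which the limiting tail function is $e^{-x}$. For $0\le x<y$ in a bounded set, let $N_i$ count the observations of the $i$-th block of length $r_n$ which lie in $\mathcal I=(u+x/u,\,u+y/u]$.

The strong mixing theorem [15, Theorem 2.2] admits the parameters $p=\theta=4$, $\nu=9/8$ and $\mu=1$. It then requires convergence of the block covariances (C3) and the following conditions.

**C1** $\quad E(N_1^4\mid N_1\ne0)\le K$.

**D1** $\quad c_n^{-1}\sum_{i,k}|\operatorname{Cov}(N_i,N_k)|\le K|x-y|$.

**D2** $\quad\alpha(\ell_n)n/r_n\to0,\qquad n/r_n=o(c_n^{9/8}),\qquad\alpha(k)=o(k^{-4})$.

Here D2 is read as in [15, Section 5], with the evidently intended minus sign in the last exponent.

Let $m_j=2^{10^j}$ and $\rho_{m_j}=m_j^{-5}$ for $j\ge1$, with zero correlation at all other positive lags. Then G1–G3 hold. For $m_{j-1}^{51}<n\le m_j^{51}$, write $m=m_j$ and choose
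$$v_n=m^{-2},\qquad r_n=m^2,\qquad\ell_n=m .$$

**Proposition A.1.** *These choices satisfy C1, C3, D1 and D2. For the same levels, no block lengths satisfy C2 together with C1, whichever moment of order $p\ge2$ is used in C1. Thus [15, Theorem 2.2] applies and [15, Theorem 2.1] does not.*

**Proof.** We have $c_n=n/r_n\ge m^{3.1}\to\infty$. By (4.2), $\alpha(k)=O(k^{-5})$ and $\alpha(\ell_n)n/r_n\le Km^{-50}m^{49}\to0$. This proves D2.

Each $\xi_i$ is correlated with at most $2j+2=v^{-o(1)}$ other observations in the sample, and is independent of the family of all the rest. Given $\xi_i\in\mathcal I$, each correlated observation exceeds $u$ with probability at most $\bar\Phi(0.9u)\le v^{1/2}$, for large $n$. Since $P(\xi_i\in\mathcal I)\le Kv|x-y|$, this proves D1. By (6.2), the covariances of one exceedance indicator with all the others sum in absolute value to $o(v)$. So C3 holds, with limit $e^{-\max(x,y)}$.

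By Lemma 6.3(i) and $r_nv_n=1$, the number of exceedances in a block has bounded cumulants, and hence bounded moments. With the previous paragraph this gives $E(N_1^3\mid\xi_i\in\mathcal I)\le K$ for $i\le r_n$, so that $EN_1^4\le K\,EN_1$. Since $P(N_1\ne0)\ge(EN_1)^2/EN_1^2\ge EN_1/K$, C1 follows.

Finally, suppose block lengths $\ell_n'=o(r_n')$ satisfy C1. Then $r_n'\le Km^2$, so eventually $\ell_n'\le m^3$. At $n=m^{51}$, the only lag in $(m^3,n)$ with nonzero correlation is $m^{10}$. Hence
$$S_n(m^3)\sim u^2m^{-47},\qquad\lambda_n(m^3)\le2u^2m^{-50}.$$
By Theorem 2.1(iii), along this subsequence
$$\beta_n(\ell_n')\,n/r_n'\ge c\,u^2m^{-47}m^{49}\to\infty,$$
and C2 fails. □

## References

[1] S.M. Berman, Limit theorems for the maximum term in stationary sequences, Ann. Math. Statist. 35 (1964) 502–516.

[2] P. Cheridito, Mixed fractional Brownian motion, Bernoulli 7 (2001) 913–934.

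[3] V. Chernozhukov, D. Chetverikov, Y. Koike, Nearly optimal central limit theorem and bootstrap approximations in high dimensions, Ann. Appl. Probab. 33 (2023) 2374–2425.

[4] H. Drees, H. Rootzén, Limit theorems for empirical processes of cluster functionals, Ann. Statist. 38 (2010) 2145–2186.

[5] H. Finner, A generalization of Hölder's inequality and some probability inequalities, Ann. Probab. 20 (1992) 1893–1901.

[6] L. Holst, S. Janson, Poisson approximation using the Stein–Chen method and coupling: number of exceedances of Gaussian random variables, Ann. Probab. 18 (1990) 713–723.

[7] I.A. Ibragimov, Yu.A. Rozanov, Gaussian Random Processes, Springer, New York, 1978.

[8] A.N. Kolmogorov, Yu.A. Rozanov, On strong mixing conditions for stationary Gaussian processes, Theory Probab. Appl. 5 (1960) 204–208.

[9] R. Kulik, P. Soulier, The tail empirical process for long memory stochastic volatility sequences, Stochastic Process. Appl. 121 (2011) 109–134.

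[10] M.R. Leadbetter, G. Lindgren, H. Rootzén, Extremes and Related Properties of Random Sequences and Processes, Springer, New York, 1983.

[11] V.P. Leonov, A.N. Shiryaev, On a method of calculation of semi-invariants, Theory Probab. Appl. 4 (1959) 319–329.

[12] V.A. Malyshev, R.A. Minlos, Gibbs Random Fields: Cluster Expansions, Kluwer, Dordrecht, 1991.

[13] M. Nussbaum, Asymptotic equivalence of density estimation and Gaussian white noise, Ann. Statist. 24 (1996) 2399–2430.

[14] H. Rootzén, The rate of convergence of extremes of stationary normal sequences, Adv. Appl. Probab. 15 (1983) 54–80.

[15] H. Rootzén, Weak convergence of the tail empirical process for dependent sequences, Stochastic Process. Appl. 119 (2009) 468–490.

[16] I. Scheffel, M. Oesting, G. Stupfler, Central limit theory for Peaks-over-Threshold partial sums of long memory linear time series, arXiv:2506.20789, 2025.
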